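# Time Delays and the Choice of Penalty in Sparse Spectral Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional dependence graph of a multivariate time series is unchanged when each component is recorded with its own delay. The spectral graphical lasso (SGLASSO), which penalizes real and imaginary parts separately, lacks this invariance. We compare it, and every other conjugation-invariant entrywise norm penalty, with the modulus penalty. Our criterion is the sign-dependent irrepresentability index, which governs graph recovery when the tuning parameter is small but dominates the estimation error. If the SGLASSO index is at most one for all but a small fraction $\eta$ of phase shifts, the modulus index is at most $\pi/4+O(\eta^{3/8})$, uniformly over dimensions and graphs. The constant $\pi/4$ is sharp, and we determine its counterpart for every such norm. We also obtain an exact criterion on forests and show that no reverse comparison holds on general graphs. In a Gaussian VAR(1) model covered by the existing SGLASSO theory, delaying every second series by one step prevents recovery at frequency $\pi/4$ for every vanishing tuning parameter, with probability tending to one as sample size and dimension grow.

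## 1 Introduction

The zeros of the spectral precision matrix encode conditional linear dependence among the components of a stationary process (Dahlhaus, 2000). In high dimensions this matrix is estimated by regularization. Fiecas et al. (2019) used constrained $\ell_1$-minimization. Deb, Kuceyeski and Basu (2024) studied the complex graphical lasso (CGLASSO), which penalizes the modulus of each entry, and Deb, Kim and Basu (2026) developed inference for it. Wang, Shen and Zhou (2026), hereafter WSZ, proposed SGLASSO, whose penalty $|\Re z|+|\Im z|$ reduces the problem to a real graphical lasso.

However, the real and imaginary parts of a cross-spectrum depend on the time origins of the two series. These origins are often a convention, as with daily data from markets in different time zones. We therefore ask whether resetting the clocks can change the graph that SGLASSO recovers, and which entrywise penalty is best when the delays are unknown.

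Sign-dependent conditions for model selection are known for the lasso (Zhao and Yu, 2006), the graphical lasso (Meinshausen, 2008) and the group lasso (Bach, 2008). Separate and grouped penalties have been compared in regression with random designs by Obozinski, Wainwright and Jordan (2011) and, for complex signals, by Maleki et al. (2013). Jones (1969) treated phase as a nuisance in bivariate coherence estimation. The recovery theorems for SGLASSO and CGLASSO give sufficient conditions of the type in Ravikumar et al. (2011). To our knowledge, the sets of models on which the two methods succeed have not been compared.

We make three contributions. First, we prove a sharp, dimension-free comparison between the irrepresentability index of the modulus and that of any conjugation-invariant norm under phase shifts. In particular, whenever the CGLASSO index is at least one, the SGLASSO index exceeds one for more than 1% of phase shifts. Second, we quantify the loss of SGLASSO. On forests it never has the weaker condition, and the worst phases cost exactly a factor $\sqrt2$. On general graphs the ratio of the indices is unbounded. Third, we show that a one-step delay defeats SGLASSO in the VAR(1) example of WSZ, for Gaussian innovations, part of their parameter range and any vanishing tuning parameter.

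Section 2 defines the estimators and the index. Section 3 gives the comparisons, Section 4 treats the VAR(1) process, and Section 5 concludes. Proofs are in the Supplementary Material below.

We write $\|A\|_{\max}$, $\|A\|_\infty$ and $\|A\|_2$ for the largest entry modulus, the largest absolute row sum and the spectral norm. The Hermitian positive definite matrices are denoted by $\mathbb H^p_{++}$. We identify $\mathbb C$ with $\mathbb R^2$ through the inner product $\Re(\bar zz')$. For a norm $\varphi$ on this real space, $\varphi^\circ$ is the dual norm and $\partial\varphi$ the subdifferential.

## 2 Methodology

### 2.1 Entrywise Norm Penalties

Fix a frequency $\omega$. Let $f=f(\omega)\in\mathbb H^p_{++}$ be the spectral density matrix and $\Theta=f^{-1}$. A pair $i\ne j$ is an *edge* if $\Theta_{ij}\ne0$ and a *nonedge* otherwise.

Let $S$ be a positive semidefinite estimate of $f$ with positive diagonal, such as the kernel-smoothed periodogram $\tilde f(\omega)$. For a norm $\varphi$ with $\varphi(\bar z)=\varphi(z)$ and for $\lambda>0$, define
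$$\hat\Theta_\varphi=\operatorname*{arg\,min}_{Q\in\mathbb H^p_{++}}\Big\{\operatorname{tr}(SQ)-\log\det Q+\lambda\sum_{i\ne j}\varphi(Q_{ij})\Big\}.$$
SGLASSO corresponds to $\varphi_1(z)=|\Re z|+|\Im z|$ and CGLASSO to $\varphi_2(z)=|z|$. Subscripts 1 and 2 refer to these two norms.

The objective is strictly convex. For small $s>0$ it dominates $\operatorname{tr}(S'Q)-\log\det Q$ with $S'=(1-s)S+s\operatorname{diag}S\succ0$. Hence there is a unique minimizer, characterized by
$$\hat\Theta_\varphi^{-1}=S+\lambda Z,\qquad Z_{ii}=0,\qquad Z_{ij}\in\partial\varphi\big((\hat\Theta_\varphi)_{ij}\big).\tag{1}$$

### 2.2 Delays and the Irrepresentability Index

Replacing $X_{t,j}$ by $X_{t-\tau_j,j}$ replaces $f$ by
$$f^\theta=UfU^*,\qquad U=\operatorname{diag}(e^{\mathrm i\theta_j}),\qquad\theta=-\omega\tau.$$
All matrices $f^\theta$, $\theta\in(\mathbb R/2\pi\mathbb Z)^p$, have the same graph and partial coherences.

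Let $\mathcal H$ be the real space of Hermitian matrices that vanish on the nonedges, and let $\Pi$ be the projection onto it. The operator $\mathcal TV=\Pi(fVf)$ is positive definite on $\mathcal H$. For $Y\in\mathcal H$, put $\mathcal MY=f(\mathcal T^{-1}Y)f$. This is the unique Hermitian $Z$ with
$$\Pi Z=Y,\qquad\Theta Z\Theta\in\mathcal H.\tag{2}$$
The *irrepresentability index* is
$$\mathcal I_\varphi(f)=\max_Y\ \max_{\text{nonedges }a}\ \varphi^\circ\big((\mathcal MY)_a\big),$$
where $Y\in\mathcal H$ has zero diagonal and $Y_e\in\partial\varphi(\Theta_e)$ on every edge $e$. Empty maxima are zero.

We call $f$ *regular* if $\varphi$ is differentiable at every $\Theta_e$, so that $Y$ is unique. Almost every $f^\theta$ is regular, and $\mathcal I_2(f^\theta)$ does not depend on $\theta$. At a regular $f$, Assumption 3.4 of WSZ implies $\mathcal I_1(f)<1$.

The next proposition adapts the primal–dual witness argument of Ravikumar et al. (2011). Let $D\ge1$ bound the number of nonzero entries in each row of $\Theta$, the norm $\|f\|_\infty$, and the operator norm of $\mathcal T^{-1}$ with respect to $\|\cdot\|_{\max}$. With minima taken over edges, set
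$$\kappa_1=\min_e\big(|\Re\Theta_e|\wedge|\Im\Theta_e|\big),\qquad\kappa_2=\min_e|\Theta_e|.$$

**Proposition 2.1.** *Let $\varphi\in\{\varphi_1,\varphi_2\}$ and $0<\delta<1$. Suppose that $\lambda>0$ satisfies*
$$\frac{8D^3}{\delta}\|S-f\|_{\max}\le\lambda\le\delta\min\Big\{\frac1{256D^9},\frac{\kappa_\varphi}{32D^4}\Big\}.$$
*If $\mathcal I_\varphi(f)\le1-\delta$, then $\hat\Theta_\varphi$ has exactly the true graph. If $\mathcal I_\varphi(f)\ge1+\delta$, it has a false edge.*

## 3 Theoretical Results

Let $\theta$ be uniform on the torus. Define the fraction of unfavorable phase shifts by
$$q_\varphi(f)=\mathbb P_\theta\{\mathcal I_\varphi(f^\theta)>1\}.$$
Write $w(t)=\varphi(e^{\mathrm it})$, with minimum $w_{\min}$, maximum $w_{\max}$ and mean $\bar w$, and set
$$c_\varphi=w_{\min}/\bar w.$$
Then $c_\varphi<1$ unless $\varphi$ is a multiple of the modulus. For SGLASSO, $c_\varphi=\pi/4$.

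**Theorem 3.1.** *Let $\varphi$ be a conjugation-invariant norm. There are constants $\eta_\varphi,C_\varphi>0$, depending only on $\varphi$, such that the following hold for every $p$ and $f\in\mathbb H^p_{++}$.*

*(i) $\mathcal I_2(f)\le\mathbb E_\theta\,\mathcal I_\varphi(f^\theta)$ and $\mathcal I_2(f)\le c_\varphi\operatorname{ess\,sup}_\theta\mathcal I_\varphi(f^\theta)$.*

*(ii) If $q_\varphi(f)\le\eta_\varphi$, then $\mathcal I_2(f)\le c_\varphi+C_\varphi\,q_\varphi(f)^{3/8}$.*

*(iii) If $\mathcal I_2(f)\ge1$, then $q_1(f)\ge1/78$.*

*The constant $c_\varphi$ in (ii) is sharp: for every $t\in(0,c_\varphi)$ there are matrices $f_m$ with $\mathcal I_2(f_m)\to t$ and $q_\varphi(f_m)\to0$.*

**Remark 3.1.** The first inequality in (i) is a group-averaging statement in the spirit of the Hunt–Stein theorem. Part (ii) gives more. If a norm not proportional to the modulus merely reaches the threshold one for nearly all phases, then CGLASSO lies below that threshold by a margin independent of the model.

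The index of a block-diagonal matrix is the largest index of its blocks. Hence, if $B$ blocks have $\mathcal I_2\ge\pi/4+\epsilon$, then $1-q_1(f)\le e^{-cB}$, where $c>0$ depends only on $\epsilon$.

**Remark 3.2.** Integer delays suffice when $\omega/2\pi$ is irrational. The set of regular phases with $\mathcal I_1(f^\theta)>1$ is open. By Weyl's equidistribution theorem, the proportion of $\tau\in\{1,\dots,M\}^p$ with $-\omega\tau$ in this set has lower limit at least $q_1(f)$ as $M\to\infty$.

To apply the comparison to time series, we use Theorem 3.1 of WSZ. Consider a centered stationary causal process whose cumulative physical dependence measures satisfy $\Delta_{m,q,j}\le\mathcal Kq^\vartheta(m+1)^{-\beta}$ for all $m$, $j$ and $q\ge2$, where $\beta>0$. Let the kernel be a bounded symmetric probability density on $[-1,1]$, with $h_n$ bounded above and $nh_n$ bounded away from zero. Their theorem states that, with probability at least $1-n^{-\gamma}$,
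$$\sup_\omega\|\tilde f(\omega)-f(\omega)\|_{\max}\le\Delta_f:=C\mathcal K^2\Big\{b_\beta(h_n)+\frac{[1+\log(np^2)]^{2\vartheta+1}}{\sqrt{nh_n}}\Big\}.$$
Here $C$ does not depend on $n$ or $p$, and $b_\beta(h)=h^{\beta\wedge2}$, multiplied by $1+\log_+(1/h)$ when $\beta=2$. Since $\pi/4<4/5$, Theorem 3.1(ii) and Proposition 2.1 with $\delta=1/5$ give the following.

**Corollary 3.1.** *There are a universal $\eta_0>0$ and constants $c_D>0$ with the following property. Suppose the recorded process satisfies the preceding conditions. With probability at least $1-n^{-\gamma}$, CGLASSO with $\lambda=40D^3\Delta_f$ recovers the graph simultaneously at all frequencies at which the bound $D$ holds, $q_1(f(\omega))\le\eta_0$, and $\Delta_f\le c_D(1\wedge\kappa_2)$.*

On forests the comparison holds for every phase shift. Define
$$\mathcal J_\varphi(f)=\max\frac{\varphi(f_{ij})+\varphi(f_{jk})}{f_{jj}},$$
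where the maximum is over pairs of distinct edges $\{i,j\}$ and $\{j,k\}$.

**Theorem 3.2.** *Suppose the graph is a forest and $\varphi\in\{\varphi_1,\varphi_2\}$. Then $\mathcal I_\varphi(f)\ge\mathcal J_\varphi(f)$, with equality whenever $\mathcal J_\varphi(f)\le1$. Moreover,*
$$\min_\theta\mathcal J_1(f^\theta)=\mathcal J_2(f),\qquad\max_\theta\mathcal J_1(f^\theta)=\sqrt2\,\mathcal J_2(f).$$

On graphs with cycles, the contributions of different edges to $(\mathcal MY)_a$ can cancel. We next show that delays can largely undo this cancellation for SGLASSO. For $Y$ with zero diagonal, write
$$(\mathcal MY)_a=\sum_eL_{a,e}(Y_e),$$
where $e=(i,j)$ ranges over edges with $i<j$ and each $L_{a,e}:\mathbb C\to\mathbb C$ is real-linear. The quantity $\mathcal N(f)=\max_a\sum_e\|L_{a,e}\|_2$ is an analogue of the row sum in Assumption 3.4 of WSZ.

**Theorem 3.3.** *Suppose the edges can be oriented so that at most $k\ge1$ of them leave each vertex. Then*
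$$\frac{\mathcal N(f)}{1200\sqrt k}\le\operatorname*{ess\,sup}_\theta\mathcal I_1(f^\theta)\le\sqrt2\,\mathcal N(f).$$

One can take $k$ to be the maximum degree, or $k=3$ for planar graphs. For bounded $k$, a row-sum condition is thus necessary, up to a constant, for SGLASSO to tolerate all phase shifts. CGLASSO retains the cancellation, and Theorem 3.1 has no converse.

**Proposition 3.1.** *For every integer $m\ge9$ there is a real $f$ of dimension $2m+2$ with $\|\Theta-\mathrm{Id}\|_2=\sqrt{8/m}$ and $\mathcal I_2(f)=8/m$ such that, at $\omega=\pi/8$, delays in $\{0,1,2,3\}$ produce a regular $f^\theta$ with $\mathcal I_1(f^\theta)>3/2$.*

## 4 A Delayed VAR(1) Process

Proposition 2.1 restricts the tuning parameter. In Example 3.1 of WSZ we can treat all tuning parameters at once. Consider the stationary process
$$V_t=aV_{t-1}+\zeta_t,\qquad\zeta_t\overset{\text{iid}}\sim N\big(0,(\varrho^{|j-k|})_{j,k\le p}\big),\qquad|a|<1,\quad0<\varrho<1.$$
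Its graph is the chain $1-2-\cdots-p$, and WSZ verify their irrepresentability assumption for $\varrho<\sqrt2-1$.

Suppose we record $X_{t,j}=V_{t,j}$ for odd $j$ and $X_{t,j}=V_{t-1,j}$ for even $j$. Take $\omega=\pi/4$ and $S=\tilde f(\omega)$, with a kernel as in Section 3, and let $\sigma=f_{jj}(\omega)$.

**Theorem 4.1.** *Let $n,p\to\infty$, with deterministic $h_n\to0$ and $nh_n\to\infty$.*

*(i) For each $\epsilon>0$, with probability tending to one, every $\lambda>0$ at which SGLASSO returns the true graph satisfies*
$$\sqrt2\varrho-\tfrac12-\epsilon\le\lambda/\sigma\le\varrho/\sqrt2+\epsilon.$$

*(ii) Suppose $\|S-f\|_{\max}=o_{\mathbb P}(\lambda)$. CGLASSO returns the true graph with probability tending to one if $\varrho<1/2$ and $\lambda\to0$, or if $\lambda/\sigma$ is fixed in $(\varrho^2,\varrho)$.*

**Remark 4.1.** For $\varrho>1/(2\sqrt2)\approx0.354$, no vanishing tuning parameter works for SGLASSO, even if it is chosen from the data. This includes the values up to $\sqrt2-1\approx0.414$, for which WSZ guarantee recovery without the delay. For $\varrho>1/\sqrt2$, the true graph is absent from the entire SGLASSO path with probability tending to one.

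## 5 Conclusion

In terms of the irrepresentability index, the modulus is, up to scale, the unique optimal conjugation-invariant entrywise norm under unknown phase shifts. This should be weighed against the computational convenience of SGLASSO when the time origins are arbitrary.

We have not determined the supremum of $\mathcal I_2(f)$ subject to $q_1(f)=0$ exactly. Theorems 3.1 and 3.2 place it between $1/\sqrt2$ and $\pi/4$. Penalties that couple different entries or frequencies also remain to be studied.

## Supplementary Material

### S1 Proof of Proposition 2.1

Put $\varepsilon=\|S-f\|_{\max}\le\lambda$. The least eigenvalue of $\mathcal T$ is at least $1/D$, so $f_{jj}^2\ge1/D$ and $S$ has positive diagonal. Let $\check\Theta$ minimize the objective over $\mathcal H\cap\mathbb H^p_{++}$, and set
$$\check Z=(\check\Theta^{-1}-S)/\lambda,\qquad\check Y=\Pi\check Z.$$
Then $\check Y$ has zero diagonal and $\check Y_e\in\partial\varphi(\check\Theta_e)$, so $\|\check Y\|_{\max}\le\sqrt2$. By (1) and uniqueness, $\hat\Theta_\varphi$ has no false edge if and only if $\varphi^\circ(\check Z_a)\le1$ on all nonedges. In that case $\hat\Theta_\varphi=\check\Theta$.

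Let $V\in\mathcal H$ with $\|V\|_{\max}\le4D\lambda$. Then $\|fV\|_\infty\le1/2$, so $\Theta+V\succ0$ and $\|(\Theta+V)^{-1}\|_\infty\le2D$. Also,
$$(\Theta+V)^{-1}=f-fVf+R(V),\qquad R(V)=fVfV(\Theta+V)^{-1},$$
with $\|R(V)\|_{\max}\le2D^4\|V\|_{\max}^2\le32D^6\lambda^2\le\lambda$. Hence the continuous map
$$V\mapsto\mathcal T^{-1}\{\Pi(f-S+R(V))-\lambda\check Y\}$$
sends this ball into itself, and it has a fixed point $V$ by Brouwer's theorem. The fixed point satisfies $\Pi(\Theta+V)^{-1}=\Pi\check\Theta^{-1}$. Strict convexity of $-\log\det$ gives $\check\Theta=\Theta+V$.

Since $4D\lambda<\kappa_\varphi$, every true edge is present in $\check\Theta$. Let $Y$ be the subgradient matrix at $\Theta$. For $\varphi_1$ we have $\check Y=Y$, and for $\varphi_2$ we have $\|\check Y-Y\|_{\max}\le8D\lambda/\kappa_2$.

With $E=f-S+R(V)$, we have $\check Z=\mathcal M\check Y+(E-\mathcal M\Pi E)/\lambda$. The operator norm of $\mathcal M$ with respect to $\|\cdot\|_{\max}$ is at most $D^3$, so
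$$\|\check Z-\mathcal MY\|_{\max}\le\frac{2D^3\varepsilon}\lambda+64D^9\lambda+\frac{8D^4\lambda}{\kappa_\varphi}\le\frac{3\delta}4.$$
Both claims follow because $\varphi^\circ\le|\cdot|$. ∎

### S2 Proof of Theorem 3.1

The differences $\theta_i-\theta_j$, $i<j$, are uniform and pairwise independent. They are not jointly independent, but fourth moments can still be controlled.

**Lemma S1.** *Let $\psi_e$ be real mean-zero functions on the circle with variances $\sigma_e^2$, and suppose $\psi_e^2\le B\sigma_e^2$ almost everywhere, where $B\ge3$. Put $W=\sum_{i<j}\psi_{ij}(\theta_i-\theta_j)$ and $s^2=\sum_e\sigma_e^2$. Then $\mathbb EW^2=s^2$ and $\mathbb EW^4\le(B+18)s^4$. If $s>0$, then $\mathbb P(W>0)\ge1/\{3(B+18)\}$.*

*Proof.* The variance follows from pairwise independence. A product of four terms has mean zero if some vertex occurs exactly once. The remaining products are of three types.

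- A fourfold edge or two doubled edges. These contribute at most $B\sum_e\sigma_e^4+3\sum_{e\ne e'}\sigma_e^2\sigma_{e'}^2\le Bs^4$.
- A triangle with a doubled edge $\{i,j\}$. Conditioning on $\theta_i,\theta_j$ and applying Cauchy–Schwarz bounds the total by $12\sum_{i<j}\sigma_{ij}^2\sum_k\sigma_{ik}\sigma_{jk}\le6s^4$.
- A four-cycle. Cauchy–Schwarz applied to its two perfect matchings bounds its mean by $\prod\sigma_e$. With $\Sigma$ the symmetric matrix $(\sigma_{ij})$, the total is at most $\frac{24}8\operatorname{tr}\Sigma^4\le3(2s^2)^2=12s^4$.

The last claim is the usual fourth moment argument. Take $s=1$, and put $K=B+18$, $P=\mathbb P(W>0)$, $u=\mathbb EW_+^4$ and $v=\mathbb EW_-^4$. Hölder's inequality gives $\mathbb EW_+^2\le(uP)^{1/2}$ and $\mathbb EW_-=\mathbb EW_+\le u^{1/4}P^{3/4}$. Therefore
$$\mathbb EW_-^2\le(\mathbb EW_-)^{2/3}v^{1/3}\le P^{1/2}(uv^2)^{1/6}.$$
Since $u+v\le K$, we obtain $1\le(PK)^{1/2}\{1+(4/27)^{1/6}\}\le(3PK)^{1/2}$. ∎

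**A representation of the index.** Outside a countable set of $t$, the gradient of $\varphi$ at $e^{\mathrm it}$ is $e^{\mathrm it}g(t)$, where
$$g=w+\mathrm iw'.$$
As $w$ is periodic and Lipschitz, $g$ is bounded and has mean $\bar w$.

Let $\alpha_e=\arg\Theta_e$. For almost every $\theta$, the subgradient matrix for $f^\theta$ is $UY(\theta)U^*$, where
$$Y(\theta)_{ij}=e^{\mathrm i\alpha_{ij}}g(\alpha_{ij}+\theta_i-\theta_j).\tag{3}$$
By (2), its extension for $f^\theta$ is $U(\mathcal MY(\theta))U^*$. Writing $\xi_a=(\mathcal MY(\theta))_a$, we get
$$\mathcal I_\varphi(f^\theta)=\max_{a=(k,l)}\varphi^\circ\big(e^{\mathrm i(\theta_k-\theta_l)}\xi_a\big).\tag{4}$$

For the modulus, $g\equiv1$. Hence $\mathcal I_2(f)=\max_a|z_a|$, where $z_a=\sum_eL_{a,e}(e^{\mathrm i\alpha_e})$. We may assume $\mathcal I_2(f)>0$. Choose a nonedge $a=(k,l)$ and an angle $\chi$ with $z_a=\mathcal I_2(f)e^{\mathrm i\chi}$, and set
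$$F=\Re(e^{-\mathrm i\chi}\xi_a),\qquad H=w(\chi+\theta_k-\theta_l).$$
By (4) and the definition of the dual norm,
$$|F|\le H\,\mathcal I_\varphi(f^\theta).\tag{5}$$
Because $a$ is a nonedge, $\theta_k-\theta_l$ is independent of each single entry in (3). Linearity gives
$$\mathbb E(F\mid\theta_k-\theta_l)=\bar w\,\mathcal I_2(f).\tag{6}$$

Both $F-\mathbb EF$ and $F-H-\mathbb E(F-H)$ have the form in Lemma S1. Each $\psi_e$ is a translate of an element of $\operatorname{span}\{w-\bar w,w'\}$. This space is finite-dimensional, so the lemma applies with $B$ depending only on $\varphi$.

**Part (i).** By (5) and (6),
$$\mathbb E\{\mathcal I_\varphi(f^\theta)\mid\theta_k-\theta_l\}\ge\bar w\,\mathcal I_2(f)/H.$$
Taking expectations and using $\mathbb E(1/H)\ge1/\bar w$ gives the first inequality. Taking essential suprema gives the second.

**Part (ii).** Let $\eta=q_\varphi(f)$. By (i) we may assume $\eta>0$. Lemma S1 gives $\|F\|_{L^4}\le C_0\|F\|_{L^2}$, with $C_0$ depending only on $\varphi$. By (5), $|F|\le H\le w_{\max}$ outside an event of probability $\eta$, so
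$$\|F\|_{L^2}\le w_{\max}+\eta^{1/4}\|F\|_{L^4}.$$
For $\eta\le(2C_0)^{-4}$ it follows that $\|F\|_{L^4}\le2C_0w_{\max}$.

Let $A$ be the event that $\chi+\theta_k-\theta_l$ is within $u\le1$ of a fixed minimizer of $w$. Then $\mathbb P(A)=u/\pi$, and $H\le w_{\min}+w_{\max}u$ on $A$. By (6) and Hölder's inequality,
$$\bar w\,\mathcal I_2(f)=\mathbb E(F\mid A)\le w_{\min}+w_{\max}u+\frac\pi u\,2C_0w_{\max}\eta^{3/4}.$$
Take $u=\eta^{3/8}$.

**Part (iii).** For $\varphi_1$, the function $w$ has period $\pi/2$ and equals $\cos t+\sin t$ on $[0,\pi/2]$. Thus
$$\bar w=\frac4\pi,\qquad\operatorname{Var}w=1+\frac2\pi-\frac{16}{\pi^2}>0.0154,\qquad\operatorname{Var}w'=1-\frac2\pi.\tag{7}$$
The functions $w$ and $w'$ are uncorrelated, with $|w-\bar w|\le4/\pi-1$ and $|w'|\le1$. Since
$$\frac{(4/\pi-1)^2}{\operatorname{Var}w}+\frac1{\operatorname{Var}w'}<8,$$
Cauchy–Schwarz allows $B=8$.

Apply Lemma S1 to $W=F-H-\mathbb E(F-H)$, whose variance is at least $\operatorname{Var}w>0$. If $\mathcal I_2(f)\ge1$, then $\mathbb E(F-H)\ge0$, so $\mathbb P(F>H)\ge1/78$. On this event, (5) gives $\mathcal I_1(f^\theta)>1$.

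**Sharpness.** Take vertices $1,2$ and two further sets $G,G'$ of size $m$, and put $x=\sqrt t/m$. Let $\Theta$ be real symmetric with unit diagonal and
$$\Theta_{12}=0,\qquad\Theta_{1j}=\Theta_{2l}=x,\qquad\Theta_{1l}=-m^{-3}\qquad(j\in G,\ l\in G').$$
Set all other off-diagonal entries equal to $m^{-3}$. Then $\|\Theta-\mathrm{Id}\|_2\to0$, so $f_m=\Theta^{-1}\succ0$ for large $m$.

The only nonedge is $\{1,2\}$. For bounded $Y$, the equation $(\Theta Z\Theta)_{12}=0$ gives
$$(\mathcal MY)_{12}=-x^2\sum_{j\in G,\,l\in G'}Y_{jl}-x\sum_{j\in G}Y_{j2}-x\sum_{l\in G'}Y_{1l}+O(1/m).$$
For the modulus the last two sums cancel, so $\mathcal I_2(f_m)\to t$. For $Y=Y(\theta)$, the three displayed terms have total mean $-\bar wt$. By pairwise independence their variance is $O(x^4m^2+x^2m)=O(1/m)$.

Since $\varphi^\circ(z)\le|z|/w_{\min}$, formula (4) gives $\mathcal I_\varphi(f_m^\theta)\le t/c_\varphi+o_{\mathbb P}(1)$. Hence $q_\varphi(f_m)\to0$. ∎

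### S3 Proof of Theorem 3.2

We use two standard facts, which also underlie the closed-form graphical lasso of Fattahi and Sojoudi (2019). Let $W\succ0$ have its inverse supported on a forest.

(a) Along any path $v_0,\dots,v_r$,
$$W_{v_0v_r}=\prod_{s=1}^rW_{v_{s-1}v_s}\Big/\prod_{s=1}^{r-1}W_{v_sv_s},$$
and $W$ vanishes between components. Indeed, the Schur complement of $W_{jj}$ is the inverse of $W^{-1}$ with vertex $j$ deleted, so it vanishes between vertices that $j$ separates.

(b) On an edge, $(W^{-1})_{ij}=-W_{ij}/(W_{ii}W_{jj}-|W_{ij}|^2)$. Indeed, no other path joins $i$ to $j$, so eliminating the other vertices from $W^{-1}$ leaves this entry unchanged.

The matrix $Z=\mathcal MY$ is the derivative at $t=0$ of $(\Theta-t\mathcal T^{-1}Y)^{-1}$, and it has zero diagonal. Differentiating (a) along a path with edges $e_s=(v_{s-1},v_s)$ gives
$$Z_{v_0v_r}=\sum_{s=1}^rY_{e_s}\prod_{u\ne s}f_{e_u}\Big/\prod_{s=1}^{r-1}f_{v_sv_s}.\tag{8}$$

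Both norms satisfy $\varphi^\circ(yz)\le\varphi^\circ(y)\varphi(z)$. With $b_s=\varphi(f_{e_s})$, it follows that
$$\varphi^\circ(Z_{v_0v_r})\le T_r:=\sum_{s\le r}\ \prod_{u\le r,\,u\ne s}b_u\Big/\prod_{s<r}f_{v_sv_s}.$$
The terms with $s<r$ sum to $b_rT_{r-1}/f_{v_{r-1}v_{r-1}}$. The term with $s=r$ is at most $b_{r-1}T_{r-1}/f_{v_{r-1}v_{r-1}}$. Thus $T_r\le\mathcal J_\varphi T_{r-1}$. As $T_1=1$, we obtain $\mathcal I_\varphi\le\mathcal J_\varphi$ whenever $\mathcal J_\varphi\le1$.

For the lower bound, take $r=2$ in (8). By (b), $-Y_e$ ranges over $\partial\varphi(f_e)$. For $\varphi_2$ the two terms have the same argument, so their moduli add. For $\varphi_1$, multiplication by $\mathrm i$ preserves both the norm and its dual, so we may assume that $f_{ij}$ and $f_{jk}$ lie in the closed first quadrant. Then $1+\mathrm i$ is a subgradient at both, and
$$\Im\{(1+\mathrm i)(f_{ij}+f_{jk})\}=\varphi_1(f_{ij})+\varphi_1(f_{jk}).$$
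Hence $\mathcal I_\varphi\ge\mathcal J_\varphi$.

Finally, $|z|\le\varphi_1(z)\le\sqrt2|z|$. On a forest, $\theta$ can give the edges arbitrary arguments, so either bound can be attained on all edges at once. ∎

### S4 Proof of Theorem 3.3

The upper bound follows from (4), since $|g|\le\sqrt2$ and $\varphi_1^\circ\le|\cdot|$.

For the lower bound, choose $a$ attaining $\mathcal N(f)$. For $\chi\in\{0,\pi/2\}$, write
$$F=\Re(e^{-\mathrm i\chi}\xi_a)=\mathbb EF+\sum_e\psi_e.$$
By (7), $\psi_e$ has standard deviation $\sigma_e\ge0.124\,|L_{a,e}^\top e^{\mathrm i\chi}|$. Since $\|L\|_2\le|L^\top1|+|L^\top\mathrm i|$, one of the two choices of $\chi$ gives $\sum_e\sigma_e\ge\mathcal N(f)/17$.

An oriented edge leaves a uniformly random vertex set with probability $1/4$. Hence there is a set $P$ whose outgoing edges carry at least a quarter of $\sum_e\sigma_e$. For $j\in P$, let $F_j$ be the sum of $\psi_e$ over all edges between $j$ and $P^c$, and let $s_j^2$ be its variance. By Cauchy–Schwarz,
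$$\sum_{j\in P}s_j\ge\frac{\mathcal N(f)}{68\sqrt k}.$$

The terms of $F_j$ are independent, so $\mathbb EF_j^4\le8s_j^4$. Hölder's inequality then gives $\mathbb E(F_j)_+=\frac12\mathbb E|F_j|\ge s_j/6$. Given the phases in $P^c$, each $F_j$ is a mean-zero function of $\theta_j$ alone, so its essential supremum is at least the mean of its positive part. Maximizing separately over each $\theta_j$ yields
$$\operatorname{ess\,sup}\sum_{j\in P}F_j\ge\frac{\mathcal N(f)}{408\sqrt k}.$$

On the other hand, by (4),
$$\sum_{j\in P}F_j=F(\theta)-\frac1{2\pi}\int_0^{2\pi}F(\theta+t\mathbf 1_P)\,dt\le2\sqrt2\operatorname*{ess\,sup}_\theta\mathcal I_1(f^\theta)$$
almost everywhere. The result follows since $408\cdot2\sqrt2<1200$. ∎

### S5 Proof of Proposition 3.1

Let $R$ be the $2\times2m$ matrix with rows $(\mathbf 1_m^\top,\mathbf 1_m^\top)$ and $(\mathbf 1_m^\top,-\mathbf 1_m^\top)$. Put $x=2/m$, $b=xR$ and $r^2=8/m$, so that $bb^\top=r^2\mathrm{Id}$. Set
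$$\Theta=\begin{pmatrix}\mathrm{Id}&b\\b^\top&\mathrm{Id}\end{pmatrix},\qquad Z=\begin{pmatrix}A&NR\\R^\top N&\operatorname{diag}T-T\end{pmatrix},\qquad N=\begin{pmatrix}c&\mathrm is\\-\mathrm is&c\end{pmatrix},$$
where $c,s$ are real and
$$A=-\frac{8(N-c\,\mathrm{Id})}{1+r^2},\qquad T=b^\top Ab+2xR^\top NR.$$
Then $\|\Theta-\mathrm{Id}\|_2=r<1$ and $\operatorname{diag}T=4xc\,\mathrm{Id}$. The lower right block of $\Theta Z\Theta$ is $\operatorname{diag}T$. The upper left block is
$$(1-r^4)A+8(1-r^2)N+4xcr^2\mathrm{Id},$$
which is also diagonal. By (2), $Z$ is the extension of the edge values $NR$.

For the modulus, $c=1$ and $s=0$. Then $A=0$ and $T=2xR^\top R$, so $\mathcal I_2(f)=4x=8/m$.

Now delay the first two vertices by 1 and 3, and the two groups of $m$ vertices by 2 and 0. At $\omega=\pi/8$, every edge has argument $\pm\pi/8$ modulo $\pi/2$, so $f^\theta$ is regular. Since $g$ has period $\pi/2$ and $g(\pm\pi/8)=\sqrt2e^{\pm\mathrm i\pi/8}$, formula (3) gives the edge values $NR$ with $c+\mathrm is=\sqrt2e^{\mathrm i\pi/8}$. By (4),
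$$\mathcal I_1(f^\theta)\ge|A_{12}|/\sqrt2>4\sin(\pi/8)>3/2.\qquad∎$$

### S6 Proof of Theorem 4.1

Rescale so that $\sigma=1$.

**Part (i).** For even $j<p$, define the event
$$A_j=\{\Re(S_{j-1,j+1}-S_{j-1,j}S_{j,j+1}/S_{jj})\ge0\}.$$
We first show that $\mathbb P(A_j)\ge1/2$. The kernel is nonnegative, so $S$ is the Gram matrix of the observed series $X_{\cdot,k}\in\mathbb R^n$ under a deterministic positive semidefinite Hermitian form. The real part defining $A_j$ is therefore $Q(X_{\cdot,j-1},X_{\cdot,j+1})$, where $Q$ is a real symmetric positive semidefinite form determined by $V_{\cdot,j}$.

Given $V_{\cdot,j}$, we have $X_{\cdot,j\pm1}=\mu+e_\pm$, where $\mu=\varrho(V_{t,j})_{t=1}^n$ and $e_+,e_-$ are independent, identically distributed centered Gaussian vectors. So are $G=e_++e_-$ and $G'=e_+-e_-$. Polarization gives
$$4Q(X_{\cdot,j-1},X_{\cdot,j+1})=Q(2\mu+G,2\mu+G)-Q(G',G').$$
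By Anderson's (1955) inequality, translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. The first term is thus stochastically at least as large as $Q(G,G)$, and $\mathbb P(A_j)\ge1/2$.

After whitening in time, the vectors $(V_{t,j})_{t=0}^n$ form a standard Gaussian AR(1) chain in $j$ with coefficient $\varrho$. Gebelein's (1941) inequality, which holds in every dimension, bounds the correlation between functions of two states $r$ steps apart by $\varrho^r$. With the Markov property, this gives $|\operatorname{Cov}(\mathbf 1_{A_j},\mathbf 1_{A_{j'}})|\le\varrho^{j'-j-2}$ for even $j<j'$. By Chebyshev's inequality, one of $A_2,\dots,A_{2M}$ occurs with probability at least $1-C_\varrho/M$.

Fix $M$ and a $j\le2M$ for which $A_j$ occurs. The finitely many entries of $S$ involved are consistent by classical theory (Brillinger, 1981). Thus $S_{jj}\to1$ and
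$$S_{j-1,j}=x_1+\mathrm iy_1,\qquad S_{j,j+1}=x_2-\mathrm iy_2,$$
where $x_1,x_2,y_1,y_2\to\varrho/\sqrt2$ in probability. Let $x$ be their minimum, which we may assume positive.

Suppose SGLASSO returns the chain at some $\lambda$, and put $W=\hat\Theta_1^{-1}$. By (1) and fact (b) of Section S3, $W$ has the diagonal of $S$. On each edge, $W_e$ is nonzero and is obtained by soft-thresholding the real and imaginary parts of $S_e$ at $\lambda$. Hence $\lambda<x_1\vee y_1$, which gives the upper bound.

The function $uv-(u-\lambda)_+(v-\lambda)_+$ is nondecreasing in $u,v\ge0$. Using (1), fact (a) and $A_j$, we obtain
$$\begin{aligned}\lambda S_{jj}&\ge S_{jj}\,\Re(S_{j-1,j+1}-W_{j-1,j+1})\\&\ge x_1x_2-(x_1-\lambda)_+(x_2-\lambda)_++y_1y_2-(y_1-\lambda)_+(y_2-\lambda)_+\\&\ge2\{x^2-(x-\lambda)^2\}.\end{aligned}$$
Therefore $\lambda\ge2x-S_{jj}/2=\sqrt2\varrho-\frac12+o_{\mathbb P}(1)$. The error terms do not depend on $\lambda$. Let $n,p\to\infty$ and then $M\to\infty$.

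**Part (ii).** Put $\varepsilon=\|S-f\|_{\max}$. Define $W_{jj}=S_{jj}$, set $W_e=S_e(1-\lambda/|S_e|)$ on edges, and complete $W$ by the product formula (a). With probability tending to one, $|S_e|>\lambda$ on every edge and all neighboring correlations in $W$ are bounded away from one in modulus. Then $W$ is the covariance matrix of a complex Gauss–Markov chain. Its inverse has exactly the chain as its graph, and (b) gives (1) on the edges.

For $r=|k-l|\ge2$, the geometric decay of the products gives
$$|W_{kl}-S_{kl}|\le\varrho^r-(\varrho-\lambda)^r+C_\varrho\varepsilon,$$
uniformly in $r$. This is at most $\varrho^2+C_\varrho\varepsilon$, and at most $2\varrho\lambda+C_\varrho\varepsilon$ when $\varrho<1/2$. In either case of the theorem it is below $\lambda$ with probability tending to one. Hence (1) holds and $\hat\Theta_2=W^{-1}$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

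Bach, F. R. (2008). Consistency of the group lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9, 1179–1225.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory.* Holden-Day.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* 51, 157–172.

Deb, N., Kim, Y. and Basu, S. (2026). Inference for high-dimensional sparse spectral precision matrices. arXiv:2606.07986.

Deb, N., Kuceyeski, A. and Basu, S. (2024). Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128.

Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding: equivalence and closed-form solutions. *J. Mach. Learn. Res.* 20(10), 1–44.

Fiecas, M., Leng, C., Liu, W. and Yu, Y. (2019). Spectral analysis of high-dimensional time series. *Electron. J. Stat.* 13, 4079–4101.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

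Jones, R. H. (1969). Phase free estimation of coherence. *Ann. Math. Statist.* 40, 540–548.

Maleki, A., Anitori, L., Yang, Z. and Baraniuk, R. G. (2013). Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP). *IEEE Trans. Inform. Theory* 59, 4290–4308.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78, 880–884.

Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* 39, 1–47.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5, 935–980.

Wang, L., Shen, L. and Zhou, Z. (2026). Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.
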